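\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PS}{\mathcal{PS}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\hth}{\hat\theta_T}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the Bernstein--von Mises theorem\\ for prequential scoring rule posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prequential scoring rule posteriors make Bayesian reinforcement learning possible with simulators that have no tractable likelihood. Sinha Roy, Everitt, Robert and Dutta justify them by a Bernstein--von Mises theorem, which gives concentration, a Laplace approximation and almost sure normality in total variation. Existing proofs first show that the averaged score converges uniformly. We give a self-contained proof with no such step. Because the gradient vanishes at the empirical minimizer, the minimum of the score is nearly attained on a fixed finite set. A one-sided law of large numbers at those points then gives consistency, and the same Taylor formula gives the Gaussian limit. The proof does not need asymptotic stationarity, strict propriety, a moment envelope or a limit for the expected score. For well-specified models it also covers data collected by an arbitrary adaptive policy, without mixing.
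\end{abstract}

\section{Introduction}

An agent in model-based reinforcement learning (RL) plans with a model of the environment fitted to past interactions. A deep generative model is easy to simulate from, but its likelihood is usually unavailable. One can still evaluate its one-step forecasts with a scoring rule \citep{gneiting}, add up the scores prequentially \citep{dawid}, and use the sum as the loss in a generalized posterior \citep{bissiri}. \citet{source} base their expected Thompson sampling (ETS) algorithm on this posterior. Their main theorem is a Bernstein--von Mises (BvM) theorem for it.

Their proof has four stages. The first obtains a uniform limit for the expected score. The second applies the uniform law of large numbers (ULLN) of \citet{pp}, in the form given by \citet{pacchiardi}. The third deduces consistency of the score minimizer, following \citet{skouras}. The last invokes Theorems 6 and 4 of \citet{miller}. A later paper by the same authors \citep{sequel} follows this plan with a martingale ULLN.

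The most economical alternative that we know is Theorem 5 of \citet{miller}, which assumes only pointwise convergence of the loss. Its proof nevertheless recovers uniformity: it rests on his Theorem 7, by which the losses, their gradients and their Hessians all converge uniformly. \citet{brunel} replaces smoothness by convex analysis, but needs a log-concave posterior, which is not available here.

The aim of this paper is \emph{to prove the BvM theorem of \citet{source} without proving that the scores converge uniformly}. Its hypotheses already say that the \emph{empirical} minimum is well separated. It is therefore enough to show that the target parameter nearly attains that minimum, and this can be checked at finitely many fixed points. Our contributions are:
\begin{itemize}
\item A complete proof in which one inequality, (\ref{eq:key}) below, replaces the limiting score, the uniform convergence and the consistency theorem for extremum estimators.
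\item A pointwise, one-sided condition that is necessary and sufficient for the conclusions, given the regularity assumptions.
\item Extensions to random actions, including arbitrary policies when the model is well specified.
\end{itemize}
The remaining ingredients are classical, and we prove them in full. The scalar strong law uses the subsequence and monotonicity argument of \citet{etemadi}. The final integration is Laplace's method, applied along each trajectory as in Theorem 4 of \citet{miller}. Finite covers have been used in consistency proofs since \citet{wald}, and nets with Lipschitz bounds are a standard route to uniform convergence \citep{newey,andrews}. Here the net only has to approximate the minimum value.

Section \ref{sec:setting} fixes the notation, and Section \ref{sec:bvm} states the theorem and the two lemmas behind it. Section \ref{sec:ets} treats adaptive policies and the error bound for ETS. Section \ref{sec:examples} gives examples that explain how the hypotheses must be read, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} contains the whole proof of the BvM theorem, and Appendix \ref{app:ets} contains the proofs for Section \ref{sec:ets}.

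\section{Generalized Bayesian inference for model-based RL}\label{sec:setting}

\paragraph{Parametric model}
An agent visits states $S_1,S_2,\ldots$ and takes actions $A_1,A_2,\ldots$ from a finite set $\mathcal A$. Probabilities and expectations refer to the true process $\MM_0$. This is usually a Markov decision process (MDP), but need not be. The model $\MM_\theta$, for $\theta\in\Theta\subseteq\RR^p$, is an MDP with transition kernel $P_\theta(\cdot\mid s,a)$, and it may be misspecified. Rewards are a known function of the state and action.

\paragraph{Prequential scoring rule posterior}
For a scoring rule $S$, put
\[
\ell_t(\theta)=S\big(P_\theta(\cdot\mid S_t,A_t),S_{t+1}\big),\qquad
\PS_T(\theta)=\sum_{t=1}^T\ell_t(\theta),\qquad f_T(\theta)=\frac1T\PS_T(\theta).
\]
Scores are measurable, and we set them to $+\infty$ outside $\Theta$. A prior density $\pi$ gives the posterior
\[
\pi_{\PS}(\theta\mid H_T)=\frac{\pi(\theta)e^{-\PS_T(\theta)}}{z_T},\qquad
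z_T=\int_{\RR^p}\pi(\theta)e^{-\PS_T(\theta)}\,d\theta,
\]
where $H_T$ is the observed trajectory. Let $\hth$ minimize $f_T$ over $\Theta$, and write
\[
\Delta_T(\theta)=f_T(\theta)-f_T(\hth)\ge0 .
\]
We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $B_r(\theta)$ for an open ball.

\paragraph{Action times}
For an action $a$, let $t_1<t_2<\cdots$ be the times at which it is taken, and let $N_a(T)$ count those up to $T$. Its transitions are $Z_j=(S_{t_j},S_{t_j+1})$. The original proof applies a ULLN for a deterministic sample size to each of these sequences, and so treats the action times as non-random. We do the same in Lemma \ref{lem:lln}, and relax this in Section \ref{sec:ets}. Some restriction is unavoidable: with unrestricted random actions and a misspecified model, the theorem is false (Section \ref{sec:examples}).

\section{Asymptotic properties of the prequential posterior}\label{sec:bvm}

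We keep the numbering A1--A10 of \citet[Section 3.2]{source}, and a prime marks an assumption that we have weakened. Their A1 (strict propriety and a limiting entropy) and A2 (asymptotic stationarity) are not needed. We begin with the assumptions on the law of the data and on the target $\theta^*\in\Theta$.

\begin{itemize}
\item[\textbf{A3$'$}] There are $b>0$ and $q>1$ such that the following hold for each action.
\begin{itemize}
\item[(a)] (Mixing) The transitions $(Z_j)_j$ have strong mixing coefficients $\alpha(k)=O(k^{-b})$. If $\MM_0$ is an MDP, it is enough that the states $(S_{t_j})_j$ do.
\item[(b)] (Moments) For each $\theta\in\Theta$, $\sup_j\EE|\ell_{t_j}(\theta)|^q<\infty$.
\end{itemize}
\item[\textbf{A5$'$}] For each $\theta\in\Theta$, $\liminf_T\EE[f_T(\theta)-f_T(\theta^*)]\ge0$.
\end{itemize}

Here $\alpha(k)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over all $i$, all events $A$ determined by the terms up to index $i$, and all events $B$ determined by the terms from index $i+k$ on. The other usual mixing coefficients dominate $\alpha$, so either alternative in the original A3 gives the rate in (a) with $b=1/2$. The original moment bound, which is on $\sup_\theta|\ell_t(\theta)|$, gives (b) with $q=r+\delta>1$. When $\MM_0$ is not Markov, the mixing in A3 has to refer to transitions (Section \ref{sec:examples}). The original A5 says that $\theta^*$ is the unique, well-separated minimizer of $\PS^*=\lim_T\EE f_T$. This implies A5$'$, which does not require the limit to exist.

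\begin{lemma}[Pointwise law of large numbers]\label{lem:lln}
Under A3$'$, for each $\theta\in\Theta$ we have $f_T(\theta)-\EE f_T(\theta)\to0$ almost surely. Hence, under A3$'$ and A5$'$,
\begin{equation}\label{eq:C}
\text{for each }\theta\in\Theta,\qquad \liminf_{T\to\infty}\{f_T(\theta)-f_T(\theta^*)\}\ge0\quad\text{almost surely.}\tag{C}
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:lln}. Condition (\ref{eq:C}) says that no fixed parameter forecasts better than $\theta^*$ in the long run. It is the only consequence of A3$'$ and A5$'$ that we use. The remaining assumptions are those of the original theorem, with A7--A10 holding almost surely.

\begin{itemize}
\item[\textbf{A4}] $\Theta$ is compact.
\item[\textbf{A6}] $\pi$ is a Lebesgue probability density, continuous and positive at $\theta^*$.
\item[\textbf{A7}] A convex set $E\subseteq\Theta$, open in $\RR^p$, contains $\theta^*$ and contains $\hth$ for all large $T$.
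\item[\textbf{A8}] $f_T''(\theta^*)\to H^*$, a positive definite matrix.
\item[\textbf{A9}] The third derivatives of $f_T$ are continuous on $E$ and bounded there, uniformly in $T$.
\item[\textbf{A10}] For each $\epsilon>0$, $\liminf_T\inf_{\|\theta-\hth\|\ge\epsilon}\Delta_T(\theta)>0$.
\end{itemize}

These are stated as they are used in the original appeal to \citet{miller}, and as their authors restate them in \citet{sequel}. In particular, A8--A10 concern the averaged score.\footnote{They are printed for $\PS_T$ in \citet{source}. Read that way, the hypotheses are contradictory. Taylor's formula at $\hth$ would keep $\PS_T(\theta)-\PS_T(\theta^*)$ bounded on $E$. By Lemma \ref{lem:lln}, $\PS^*$ would then be constant on $E$, contrary to A5.} The original A10 is written with a metric $d$ on $\Theta$, which must induce the usual topology (Section \ref{sec:examples}). By compactness, all such metrics give the same condition.

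\begin{lemma}[Consistency]\label{lem:cons}
Under A4 and A7--A10, $\hth\to\theta^*$ almost surely if and only if (\ref{eq:C}) holds.
\end{lemma}

The proof is in Appendix \ref{app:cons}. It shows that there is a constant $L$ such that, for all large $T$ and every finite $\epsilon$-net $F\subseteq E$ of $E$,
\begin{equation}\label{eq:key}
0\le\Delta_T(\theta^*)\le\max_{\theta\in F}\{f_T(\theta^*)-f_T(\theta)\}+L\epsilon^2 .
\end{equation}
Condition (\ref{eq:C}) then gives $\Delta_T(\theta^*)\to0$, and A10 turns this into consistency.

\begin{theorem}[Bernstein--von Mises theorem]\label{thm:bvm}
Assume A3$'$, A4, A5$'$ and A6--A10, as is the case under A1--A10. Let $q_T$ be the density of $\sqrt T(\theta-\hth)$ for $\theta\sim\pi_{\PS}(\cdot\mid H_T)$. Then, almost surely as $T\to\infty$,
\begin{gather}
\int_{B_\epsilon(\theta^*)}\pi_{\PS}(\theta\mid H_T)\,d\theta\to1\quad\text{for every }\epsilon>0,\label{eq:conc}\\
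z_T\sim\frac{e^{-\PS_T(\hth)}\,\pi(\theta^*)}{(\det H^*)^{1/2}}\Big(\frac{2\pi}{T}\Big)^{p/2},\label{eq:laplace}\\
\int_{\RR^p}\big|q_T(u)-\mathcal N(u\mid0,H^{*-1})\big|\,du\to0.\label{eq:tv}
\end{gather}
The same holds, however the actions are chosen, if A3$'$ and A5$'$ are replaced by (\ref{eq:C}).
\end{theorem}

The proof is in Appendix \ref{app:bvm}. It reuses the Taylor formula behind (\ref{eq:key}) and reads all three conclusions off one limit in $L^1$. Conversely, (\ref{eq:conc}) and (\ref{eq:tv}) together force $\hth\to\theta^*$. By Lemma \ref{lem:cons}, condition (\ref{eq:C}) is therefore also necessary, given A4 and A6--A10.

\section{ETS with the prequential posterior}\label{sec:ets}

\paragraph{Adaptive policies}
ETS chooses its actions from past data, so its action times are random. To apply Theorem \ref{thm:bvm} in this setting, the only step to revisit is the proof of (\ref{eq:C}). Recall that $S$ is proper if the expected score is minimized by forecasting the true distribution.

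\begin{proposition}\label{prop:adaptive}
Let the actions be chosen by a possibly randomized, history-dependent policy. Condition (\ref{eq:C}) holds in each of the following cases.
\begin{itemize}
\item[(i)] $\MM_0=\MM_{\theta^*}$, the rule $S$ is proper, and there is $q>1$ with $\sup_t\EE|\ell_t(\theta)|^q<\infty$ for each $\theta$.
\item[(ii)] A3$'$ and A5$'$ hold, each action $a$ is taken infinitely often, and $N_a(T)=\nu_a(T)+o(T)$ almost surely for some non-random integers $0\le\nu_a(T)\le T$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:adaptive}. Case (i) needs no mixing and no stability of the action frequencies. The policy must still explore enough for A7--A10 to hold.

\paragraph{Error of the $Q$-function}
The second theorem of \citet[Section 4]{source} also has a short proof. Suppose that $\MM_0=\MM_{\theta^*}$ and that the discount factor is $\gamma\in(0,1]$. Let $Q^\theta_\mu$ be the action-value function of policy $\mu$ under $\MM_\theta$, and let $Q^*$ be the optimal one under $\MM_{\theta^*}$. As usual, these functions are bounded and are the limits of their Bellman iterations from any bounded starting point. This is automatic for bounded rewards and $\gamma<1$.

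After episode $k$, ETS draws $\theta_{k1},\ldots,\theta_{kn}$ from the posterior. It runs policy iteration with $\bar Q_\mu=n^{-1}\sum_iQ_\mu^{\theta_{ki}}$, which produces policies $\mu_1,\mu_2,\ldots$. Let $\mu_1^*,\mu_2^*,\ldots$ be the exact policy iterates under $\theta^*$. Assume the Lipschitz bound $\|Q^\theta_\mu-Q^{\theta^*}_\mu\|_\infty\le K_\mu\|\theta-\theta^*\|$, and put
\[
\beta_j=\|Q^{\theta^*}_{\mu_j^*}-Q^{\theta^*}_{\mu_j}\|_\infty+\frac{K_{\mu_j}}n\sum_{i=1}^n\|\theta_{ki}-\theta^*\| .
\]

\begin{proposition}\label{prop:q}
For every $j\ge1$,
\[
\|Q^*-\bar Q_{\mu_{j+1}}\|_\infty\le\gamma^j\|Q^*-\bar Q_{\mu_1}\|_\infty+\gamma^j\beta_1+\beta_{j+1}.
\]
\end{proposition}

The proof is in Appendix \ref{app:q}. The remainder in the original bound is $\sum_{l=1}^j\gamma^{j-l+1}\zeta_l(k,n)$, where $\zeta_l(k,n)=\beta_l+\beta_{l+1}/\gamma$. This is at least $\gamma^j\beta_1+\beta_{j+1}$, so the original bound follows.

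\section{Examples}\label{sec:examples}

We have made explicit three conventions that the original proof uses tacitly. The examples below show that the statement fails if any one of them is simply dropped. They play no part in the proof.

Take $\Theta=[-2,2]$, a uniform prior, and the strictly proper energy score
\[
S(P,y)=2\EE\|X-y\|-\EE\|X-X'\|,\qquad X,X'\sim P\text{ independent}.
\]
Then $S(\mathcal N(x,1),y)=h(x-y)$, where $h$ is even and $h''$ is four times the standard normal density. Suppose that $\ell_t(\theta)=h(\theta-Y_t)$ with $Y_t\in\{-1,1\}$, and let $\bar Y_T$ be the average of $Y_1,\ldots,Y_T$. Then
\[
f_T(\theta)=\tfrac12(1+\bar Y_T)\,h(\theta-1)+\tfrac12(1-\bar Y_T)\,h(\theta+1).
\]
Thus $\hth\in[-1,1]$, $f_T''(0)=h''(1)$, and $f_T''\ge h''(3)>0$ on $\Theta$. So A4 and A6--A10 hold with $\theta^*=0$ and $E=(-2,2)$, and the original A5 holds if $\EE Y_t=0$ for all $t$. However, $f_T'(0)=-\bar Y_Th'(1)$. If $\bar Y_T$ has a nonzero limit, then $\hth\not\to0$ and the conclusion of the theorem fails. The first two examples arrange this with a single fair random sign $\xi$, much as in the example recalled by \citet[Section 2.2]{sequel}.

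\paragraph{Unrestricted random actions}
Let all states be $0$, let $\mathcal A=\{-1,1\}$, and let $P_\theta(\cdot\mid s,a)=\mathcal N(\theta-a,1)$. Then $Y_t=A_t$, and A1--A3 hold trivially. If the agent repeats the pattern $(\xi,\xi,-\xi)$, then $\EE Y_t=0$ and $\bar Y_T\to\xi/3$. In the same model, a non-random action sequence with divergent averages shows that A1--A4 do not make $\EE f_T$ converge. The existence of $\PS^*$ must therefore be regarded as part of the original A5.

\paragraph{Mixing states in a non-Markov process}
Let two actions alternate. Let the states $S_{2j-1}$ be independent fair signs, independent of $\xi$, and let $S_{2j}=\xi S_{2j-1}$. For each action the states are independent and identically distributed, and A1 and A2 hold. With $P_\theta(\cdot\mid s,a)=\mathcal N(\theta s,1)$ we get $Y_t=S_tS_{t+1}$, so $\EE Y_t=0$ and $\bar Y_T\to\xi/2$.

\paragraph{A metric with a different topology}
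Let all states be $0\in\RR^2$, and let $P_\theta=\mathcal N(m(\theta),I_2)$, where $m(\theta)=(\theta,0)$ for $\theta\le1$ and $m(\theta)=(0,\theta-1)$ for $\theta>1$. Then $f_T(\theta)=\tilde h(\|m(\theta)\|)$ for a smooth even function $\tilde h$ with $\tilde h''>0$. The original assumptions hold with $\theta^*=\hth=0$, $E=(-1,1)$ and $d(\theta,\theta')=\|m(\theta)-m(\theta')\|$. But the posterior density is the same at $x$ and at $1+x$ for $0<x<1$, so (\ref{eq:conc}) fails.

\section{Conclusion}\label{sec:conclusion}

The BvM theorem for prequential scoring rule posteriors follows from a scalar strong law, one Taylor formula and dominated convergence. Given the regularity assumptions, its conclusions hold exactly when no fixed parameter outperforms the target in the long run. As in the original theorem, A7--A10 remain assumptions on the realized scores. They exclude the multiple global minima that are common for neural networks, and a treatment of that case would need a different statement.

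\appendix

\section{Proofs for the asymptotics of the prequential posterior}\label{app:main}

\subsection{Proof of Lemma \ref{lem:lln}}\label{app:lln}

Fix $\theta$ and an action $a$, and put $X_j=\ell_{t_j}(\theta)$ and $W_n=X_1+\cdots+X_n$. This action contributes $W_{N_a(T)}$ to $\PS_T(\theta)$, where $N_a(T)\le T$ is non-random. There are finitely many actions, and one that is taken finitely often contributes $O(1)$. So it suffices to show that
\begin{equation}\label{eq:slln}
W_n-\EE W_n=o(n)\quad\text{almost surely.}
\end{equation}
We may take $b<1$ and, by treating positive and negative parts separately, $X_j\ge0$. Below, $C$ denotes constants that do not depend on $i$, $j$, $n$ or $K$.

For $K>0$ let $U_j=\min(X_j,K)$, a function of $Z_j$. We claim that
\begin{equation}\label{eq:cov}
|\Cov(U_i,U_j)|\le CK^2(1+|i-j|)^{-b}.
\end{equation}
This is trivial for $|i-j|\le1$, so let $j\ge i+2$. For variables $U,V$ with values in $[0,K]$, Fubini's theorem gives Hoeffding's identity
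\[
\Cov(U,V)=\int_0^K\!\!\int_0^K\Cov(\mathbf 1_{U>x},\mathbf 1_{V>y})\,dx\,dy .
\]
If the transitions mix, this bounds $|\Cov(U_i,U_j)|$ by $K^2\alpha(j-i)$. If $\MM_0$ is an MDP and the states mix, then $t_i+1\le t_{i+1}<t_j$ and the Markov property give
\[
\Cov(U_i,U_j)=\Cov\big(\EE[U_i\mid S_{t_{i+1}}],\,\EE[U_j\mid S_{t_j}]\big),
\]
and the bound is $K^2\alpha(j-i-1)$. This proves (\ref{eq:cov}).

By (\ref{eq:cov}), the variance of $U_1+\cdots+U_n$ is at most $CK^2n^{2-b}$. Also $0\le X_j-U_j\le K^{1-q}X_j^q$. Therefore
\[
\frac1n\EE|W_n-\EE W_n|\le C\big(Kn^{-b/2}+K^{1-q}\big).
\]
With $K=n^{b/4}$, the right side is $O(n^{-c})$ for some $c>0$. Take an integer $m>1/c$ and put $n_k=k^m$. The series $\sum_k|W_{n_k}-\EE W_{n_k}|/n_k$ has finite expectation, so (\ref{eq:slln}) holds along $(n_k)$. For $n_k\le n\le n_{k+1}$, monotonicity gives
\[
W_{n_k}-\EE W_{n_{k+1}}\le W_n-\EE W_n\le W_{n_{k+1}}-\EE W_{n_k}.
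\]
Since $n_{k+1}/n_k\to1$ and $\EE W_{n_{k+1}}-\EE W_{n_k}\le C(n_{k+1}-n_k)$, both bounds are $o(n)$. This proves (\ref{eq:slln}). Applying the result at $\theta$ and at $\theta^*$, and using A5$'$, gives (\ref{eq:C}). \qed

\subsection{Proof of Lemma \ref{lem:cons}}\label{app:cons}

Fix a trajectory on which A7--A10 hold, and let $T$ be large. The minimizer $\hth$ lies in the open set $E$, so $f_T'(\hth)=0$. For $\theta\in E$, Taylor's formula gives a point $\tilde\theta$ on the segment from $\hth$ to $\theta$ such that
\begin{equation}\label{eq:taylor}
\Delta_T(\theta)=\tfrac12(\theta-\hth)^\top f_T''(\tilde\theta)(\theta-\hth),
\qquad\|f_T''(\tilde\theta)-H^*\|\le\eta_T+M\|\tilde\theta-\theta^*\|.
\end{equation}
Here $\eta_T=\|f_T''(\theta^*)-H^*\|\to0$ by A8, and the constant $M$ comes from A9. As $E$ is bounded, there is a constant $L$, independent of $T$, with $\Delta_T(\theta)\le L\|\theta-\hth\|^2$ on $E$.

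Assume (\ref{eq:C}). Outside one null set, it holds at all rational points of $\Theta$ simultaneously. Given $\epsilon>0$, choose a finite set $F$ of rational points of $E$ such that every point of $E$ is within $\epsilon$ of $F$. If $\theta\in F$ is nearest to $\hth$, then
\[
\Delta_T(\theta^*)=f_T(\theta^*)-f_T(\theta)+\Delta_T(\theta)\le f_T(\theta^*)-f_T(\theta)+L\epsilon^2,
\]
which proves (\ref{eq:key}). The set $F$ is finite and does not depend on $T$, so (\ref{eq:C}) gives $\limsup_T\Delta_T(\theta^*)\le L\epsilon^2$. As $\epsilon$ was arbitrary, $\Delta_T(\theta^*)\to0$. By A10, this is possible only if $\hth\to\theta^*$.

Conversely, if $\hth\to\theta^*$, then for every $\theta\in\Theta$ we have $f_T(\theta^*)-f_T(\theta)\le\Delta_T(\theta^*)\le L\|\theta^*-\hth\|^2\to0$. \qed

\subsection{Proof of Theorem \ref{thm:bvm}}\label{app:bvm}

By Lemmas \ref{lem:lln} and \ref{lem:cons}, we may fix a trajectory on which A7--A10 hold and $\hth\to\theta^*$. Define
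\[
g_T(u)=\pi\big(\hth+u/\sqrt T\big)\,e^{-T\Delta_T(\hth+u/\sqrt T)},\qquad
g(u)=\pi(\theta^*)\,e^{-u^\top H^*u/2}.
\]
We show that $g_T\to g$ in $L^1(\RR^p)$. Let $\lambda>0$ be the least eigenvalue of $H^*$. Choose $\rho>0$ so small that $2M\rho\le\lambda/4$, that $B_{2\rho}(\theta^*)\subseteq E$, and that $\pi\le2\,\pi(\theta^*)$ on this ball. For large $T$ we have $\|\hth-\theta^*\|<\rho$ and $\eta_T\le\lambda/4$.

For $\|u\|<\rho\sqrt T$, formula (\ref{eq:taylor}) gives
\[
T\Delta_T(\hth+u/\sqrt T)=\tfrac12u^\top f_T''(\tilde\theta)u\ge\tfrac\lambda4\|u\|^2,
\qquad\text{so}\qquad g_T(u)\le2\,\pi(\theta^*)e^{-\lambda\|u\|^2/4}.
\]
For fixed $u$ we have $\tilde\theta\to\theta^*$, hence $f_T''(\tilde\theta)\to H^*$ and, by A6, $g_T(u)\to g(u)$. By dominated convergence, $g_T\mathbf 1_{\|u\|<\rho\sqrt T}\to g$ in $L^1$. For the remaining region, A10 gives $\kappa>0$ such that, for large $T$,
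\[
\int_{\|u\|\ge\rho\sqrt T}g_T(u)\,du
=T^{p/2}\int_{\|\theta-\hth\|\ge\rho}\pi(\theta)e^{-T\Delta_T(\theta)}\,d\theta
\le T^{p/2}e^{-\kappa T}\to0 .
\]
Thus $g_T\to g$ in $L^1$. In particular,
\[
T^{p/2}e^{\PS_T(\hth)}z_T=\int g_T\longrightarrow\int g=\frac{\pi(\theta^*)(2\pi)^{p/2}}{(\det H^*)^{1/2}}>0,
\]
which is (\ref{eq:laplace}). Next, $q_T=g_T/\!\int g_T$ converges in $L^1$ to $g/\!\int g=\mathcal N(\cdot\mid0,H^{*-1})$, which is (\ref{eq:tv}). Finally, once $\|\hth-\theta^*\|<\epsilon/2$, the posterior mass outside $B_\epsilon(\theta^*)$ is at most $\int_{\|u\|\ge\epsilon\sqrt T/2}q_T(u)\,du$. This tends to $0$ by (\ref{eq:tv}), which proves (\ref{eq:conc}). \qed

\section{Proofs related to ETS}\label{app:ets}

\subsection{Proof of Proposition \ref{prop:adaptive}}\label{app:adaptive}

We use the martingale strong law (\citealp{chow}; \citealp[Theorem 2.18]{hall}) in the following form. If $(D_j)$ is a martingale difference sequence with $\sup_j\EE|D_j|^q<\infty$ for some $q>1$, then $D_1+\cdots+D_n=o(n)$ almost surely. Let $\mathcal F_t=\sigma(S_u,A_u:u\le t)$, and fix $\theta$.

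(i) Put $V_t=\ell_t(\theta)-\ell_t(\theta^*)$. Given $\mathcal F_t$, the state $S_{t+1}$ has law $P_{\theta^*}(\cdot\mid S_t,A_t)$. Propriety therefore gives $\EE[V_t\mid\mathcal F_t]\ge0$, and so
\[
f_T(\theta)-f_T(\theta^*)\ge\frac1T\sum_{t=1}^T\big(V_t-\EE[V_t\mid\mathcal F_t]\big)\to0\quad\text{almost surely.}
\]

(ii) Keep the notation of Appendix \ref{app:lln}. The $t_j$ are now stopping times. If the transitions mix, the proof of (\ref{eq:slln}) is unchanged. If $\MM_0$ is an MDP and the states mix, put $X_j'=\EE[X_j\mid\mathcal F_{t_j}]$. This is a function of $S_{t_j}$ with the same mean as $X_j$ and no larger $q$th moment. The proof of (\ref{eq:slln}) applies to $(X_j')$, with the states in place of the transitions. The terms $X_j-X_j'$ are martingale differences for the filtration $(\mathcal F_{t_{j+1}})_j$ and are bounded in $L^q$. Hence (\ref{eq:slln}) holds in both cases.

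The map $n\mapsto\EE W_n$ is Lipschitz, so
\[
T^{-1}\big(W_{N_a(T)}-\EE W_{\nu_a(T)}\big)\to0\quad\text{almost surely.}
\]
These variables are bounded in $L^q$, because $|W_{N_a(T)}|\le\sum_{j\le T}|X_j|$. Their means therefore also tend to $0$. Subtracting the means and summing over $a$ gives $f_T(\theta)-\EE f_T(\theta)\to0$ almost surely. With A5$'$, this gives (\ref{eq:C}). \qed

\subsection{Proof of Proposition \ref{prop:q}}\label{app:q}

We first recall the standard contraction of exact policy iteration \citep{puterman}. Write $Q_j=Q^{\theta^*}_{\mu_j^*}$. Let $\mathcal B_\mu$ be the Bellman operator of policy $\mu$ under $\theta^*$, and let $\mathcal B$ be the optimality operator. Since $\mu^*_{j+1}$ is greedy for $Q_j$, we have $\mathcal B_{\mu^*_{j+1}}Q_j=\mathcal BQ_j\ge Q_j$. Iterating the monotone map $\mathcal B_{\mu^*_{j+1}}$ gives $Q_{j+1}\ge\mathcal BQ_j$. Hence
\[
0\le Q^*-Q_{j+1}\le\mathcal BQ^*-\mathcal BQ_j\le\gamma\|Q^*-Q_j\|_\infty .
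\]
The triangle inequality and the Lipschitz bound give $\|Q_j-\bar Q_{\mu_j}\|_\infty\le\beta_j$. Using this at the last and first iterates,
\[
\|Q^*-\bar Q_{\mu_{j+1}}\|_\infty\le\gamma^j\|Q^*-Q_1\|_\infty+\beta_{j+1}
\le\gamma^j\|Q^*-\bar Q_{\mu_1}\|_\infty+\gamma^j\beta_1+\beta_{j+1},
\]
as claimed. \qed

\end{document}
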